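# Joint guarantees for robust linear optimization with known mean and covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs whose coefficients have known mean and covariance and arbitrary dependencies. We require all $m$ uncertain constraints to hold together with probability at least $1-\varepsilon$. Combining guarantees for single constraints can cost a factor of order $\sqrt m$ in the objective value. We remove this dependence on $m$ when the right-hand side $b$ is positive, the certain constraints define a convex set containing the origin, and the nominal left-hand sides are at least $-\sigma b$ on that set ($\sigma=0$ for packing problems). A known semidefinite approximation, suitably scaled, is then within the factor
$$1+\frac{1+\sigma}{2(1-\varepsilon)+2\sqrt{1-\varepsilon}}$$
of the best solution with this guarantee. On this class of problems, with singular covariances allowed, no convex safe approximation achieves a smaller constant. Unless P = NP, no polynomial-time algorithm does either.

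*Keywords:* Robust optimization; Joint chance constraints; Norms; Semidefinite programming; Hardness of approximation

## 1. Introduction

A solution of an uncertain linear program is usable only if it satisfies all of its constraints at once. Consider
$$\max\{c'x \mid \tilde Ax\le b,\ x\in P^x\}, \tag{1}$$
where $P^x\subseteq\mathbb R^n$ is convex and $\tilde A$ is a random $m\times n$ matrix. Call a distribution of $\tilde A$ *admissible* if it has a given mean $\check A$ and a given covariance matrix $\Sigma\succeq0$ of order $mn$. For $0<\varepsilon<1$, define
$$R(x)=\sup P(\tilde Ax\not\le b),\qquad X(\varepsilon)=\{x\in P^x\mid R(x)\le\varepsilon\},\qquad Z(\varepsilon)=\sup_{x\in X(\varepsilon)}c'x,$$
where the first supremum is over admissible distributions. No method that guarantees feasibility with probability $1-\varepsilon$ can earn more than $Z(\varepsilon)$.

Bertsimas, Pachamanova and Sim [4] let $\tilde A$ vary in a ball of radius $\Delta$ of an arbitrary norm, and express the robust counterpart of (1) through the dual norm. Their Theorem 3 bounds the probability that a robust solution violates any one constraint. For the Euclidean norm weighted by $\Sigma^{-1/2}$, it reads
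$$P(\tilde a_i'x\le b_i)\ge1-\frac1{1+\Delta^2}\qquad\text{for each }i. \tag{2}$$
For $m=1$ this counterpart describes $X(1/(1+\Delta^2))$ exactly [7]. For several constraints one can apply the union bound, but this may lose a factor of order $\sqrt m$ in the objective (Section 3.1). The loss remains if $\varepsilon$ is divided optimally among the rows, as in Xie, Ahmed and Jiang [15].

Chen, Sim, Sun and Teo [5] avoid the union bound by controlling the conditional value-at-risk (CVaR) of the largest scaled violation. Zymler, Kuhn and Rustem [16] compute the worst-case CVaR over admissible distributions by semidefinite programming (SDP). Their approximation is essentially exact for optimal scaling factors. However, finding these factors is a nonconvex problem, which they treat by a local method. Exact convex formulations are known for special constraint structures and for other distributional information [8,14]. For general $\Sigma$, we know of no tractable method with a proven ratio to $Z(\varepsilon)$ that is independent of the dimensions, even for packing problems.

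In this paper we obtain such ratios and determine the best one. Our main assumption, for some $\sigma\ge0$, is
$$b>0,\qquad 0\in P^x,\qquad \check Ax\ge-\sigma b\quad\text{for all }x\in P^x. \tag{A}$$
The last condition holds with $\sigma=0$ if $\check A$ and $x$ are nonnegative. Given $b>0$, it holds for some $\sigma$ whenever $P^x$ is bounded. Under (A) we prove the following.

- For $\Sigma\succ0$, there is a norm whose robust counterpart satisfies the bound (2) *for all constraints simultaneously*. With $\varepsilon=1/(1+\Delta^2)$, its value is within $1+(1+\sigma)/\sqrt{1-\varepsilon}$ of $Z(\varepsilon)$. For $m=1$ it is the weighted Euclidean norm of [4] (Theorem 1).
- For every $\Sigma$, the SDP of [16] with the fixed scaling factors $1/b_i$ achieves the smaller ratio stated in the abstract (Theorem 2). For packing problems with $\varepsilon=0.05$, this ratio is below $1.26$.
- The latter ratio is optimal among convex safe approximations and, unless P = NP, among polynomial-time algorithms (Theorem 3).

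Theorem 2 also has a version without (A), in which the right-hand side is relaxed by an optimal tolerance. Our counterparts are SDPs, so they cost more to solve than the linear and second-order cone programs in [4].

Section 2 collects facts about quadratic bounds. Section 3 constructs the norm, Section 4 proves the main theorem, and Section 5 gives the matching lower bounds.

**Notation.** The rows of $\tilde A$ and $\check A$ are $\tilde a_i'$ and $\check a_i'$, and $\operatorname{vec}$ stacks rows. Write $\Sigma=BB'$, where $B$ has full column rank $d$. The admissible matrices are exactly those given by $\operatorname{vec}\tilde A=\operatorname{vec}\check A+B\xi$, where $\xi\in\mathbb R^d$ has mean $0$ and covariance $I$. Thus
$$\tilde a_i'x-b_i=y_i(x)'\xi-s_i(x),$$
where $y_i$ is linear and $s_i(x)=b_i-\check a_i'x$ is the nominal slack. For a matrix $Q\succeq0$ indexed by $0,\dots,d$, put $|v|_Q=\sqrt{v'Qv}$ and $q(\xi)=|(1,\xi)|_Q^2$. Then $E\,q(\xi)=\operatorname{tr}Q$.

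## 2. Quadratic bounds on the violation probability

We begin with the tools needed in Sections 3 and 4. Part (a) of the first proposition is classical moment duality [9,12]. We include a proof for completeness.

**Proposition 1.** *Let $R(x)\le\varepsilon_0<1$, and write $y_i=y_i(x)$ and $s_i=s_i(x)$.*

(a) *There is $Q\succeq0$ with $\operatorname{tr}Q\le\varepsilon_0$ such that $q\ge1$ on $V=\{\xi\mid y_i'\xi>s_i\text{ for some }i\}$.*

(b) *Let $\kappa=\sqrt{Q_{00}}$. Then $\kappa<1$ and $s_i\ge0$ for all $i$. Moreover, if $0\le a<\lambda$, $y_i'\xi>0$ and $y_i'\xi\ge\lambda s_i$, then*
$$|(a,\xi)|_Q\ge\lambda-(\lambda-a)\kappa. \tag{3}$$

**Proof.** (a) Consider the convex cone of finite sums $S=\sum_k\nu_k(1,\xi_k)(1,\xi_k)'$ with $\nu_k\ge0$. It contains every positive definite matrix, because any mean and covariance can be realized on finitely many points. Let $f(S)$ be the supremum of $\sum_{k:\xi_k\in V}\nu_k$ over all such representations of $S$. Then $0\le f(S)\le S_{00}$, the function $f$ is concave and positively homogeneous, and $f(I)\le\varepsilon_0$.

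Let $Q$ be a supergradient of $f$ at the interior point $I$. Homogeneity gives $\operatorname{tr}Q=f(I)$ and $f(S)\le\operatorname{tr}(QS)$. Taking $S=(1,\xi)(1,\xi)'$ shows that $q\ge1$ on $V$ and $q\ge0$ everywhere. Hence $Q\succeq0$.

(b) We have $q(0)=\kappa^2\le\varepsilon_0<1$. Therefore $0\notin V$, that is, $s_i\ge0$ for all $i$. Under the stated conditions, $(1+\eta)\xi/\lambda\in V$ for every $\eta>0$, so $q(\xi/\lambda)\ge1$ by continuity. The triangle inequality gives
$$\lambda\le|(\lambda,\xi)|_Q\le|(a,\xi)|_Q+(\lambda-a)\kappa.\qquad\square$$

The following functional is the worst-case CVaR of [16]. We use only its description as an SDP.

**Definition 1.** For a family $g=(g_1,\dots,g_m)$ of affine functions of $\xi$, let
$$C(g)=\min\Big\{\beta+\frac{\operatorname{tr}Q}{\varepsilon}\ \Big|\ Q\succeq0,\ \ \beta+q(\xi)\ge g_i(\xi)\text{ for all }i\text{ and }\xi\Big\}. \tag{4}$$

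If $g_i(\xi)=u_i+v_i'\xi$, the $i$th condition in (4) is the linear matrix inequality
$$Q\succeq\begin{pmatrix}u_i-\beta&v_i'/2\\ v_i/2&0\end{pmatrix}.$$

**Proposition 2.** (a) *The minimum in (4) is attained. The functional $C$ is subadditive, positively homogeneous, and invariant under $\xi\mapsto-\xi$. Adding a constant to every $g_i$ adds that constant to $C$.*

(b) *Every admissible distribution satisfies $P(\max_ig_i(\xi)\le C(g))\ge1-\varepsilon$.*

**Proof.** (a) The choice $Q=I$ is feasible for large $\beta$. Setting $\xi=0$ gives $\beta\ge g_1(0)-\operatorname{tr}Q$, so the objective is at least $g_1(0)+(1/\varepsilon-1)\operatorname{tr}Q$. Hence its sublevel sets are compact, and $C(0)=0$. The other properties follow by adding, scaling, reflecting and shifting feasible pairs $(\beta,q)$.

(b) Take an optimal pair. If $\max_i g_i(\xi)>C(g)$, then $q(\xi)>\operatorname{tr}Q/\varepsilon$. This event is empty if $Q=0$. Otherwise it has probability at most $\varepsilon$ by Markov's inequality. $\square$

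## 3. The joint norm and its dual

In this section we show that a suitable norm turns (2) into a joint guarantee. The idea of building uncertainty sets from risk measures appears in [3,5].

Assume $\Sigma\succ0$. Fix weights $w\in\mathbb R^m$ with $w>0$, let $\Delta=\sqrt{(1-\varepsilon)/\varepsilon}$, and define
$$N(x)=C\big((y_i(x)'\xi/w_i)_{i=1}^m\big).$$
By Proposition 2(a), $N$ is a seminorm. For $0<h<\Delta$, a variable of mean $0$ and variance $1$ can equal $h$ with probability $1/(1+h^2)>\varepsilon$. Proposition 2(b) therefore implies
$$N(x)\ge\Delta\|y_i(x)\|_2/w_i. \tag{5}$$
Since $\Sigma\succ0$, it follows that $N$ is a norm. Let $N^*$ be its dual. The *joint norm* of a matrix with rows $a_i'$, and its dual, are
$$\|A\|_J=\Delta\max_i\frac{N^*(a_i)}{w_i},\qquad \|A\|_J^*=\frac1\Delta\sum_iw_iN(a_i).$$
By [4, Theorem 2], or directly from the definition of $N^*$, the robust counterpart of (1) for the set $\{A\mid\|A-\check A\|_J\le\Delta\}$ is
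$$\max\{c'x\mid\check a_i'x+w_iN(x)\le b_i,\ i=1,\dots,m,\ \ x\in P^x\}. \tag{6}$$
For polyhedral $P^x$, this is an SDP of polynomial size.

**Theorem 1.** *Let $\Sigma\succ0$.*

(a) *Every feasible solution of (6) satisfies, for every admissible distribution,*
$$P(\tilde Ax\le b)\ge1-\frac1{1+\Delta^2}.$$

(b) *If* (A) *holds and $w=b$, then $x/\rho_J$ is feasible for (6) for every $x\in X(\varepsilon)$, where*
$$\rho_J=1+\frac{1+\sigma}{\sqrt{1-\varepsilon}}.$$

(c) *If $m=1$, then $\|a\|_J=\|\Sigma^{-1/2}a\|_2$.*

**Proof.** (a) By Proposition 2(b), with probability at least $1-\varepsilon$ we have $y_i(x)'\xi\le w_iN(x)\le s_i(x)$ for all $i$.

(b) Apply Proposition 1 with $\varepsilon_0=\varepsilon$, and put $h(\xi)=|(0,\xi)|_Q/(1-\kappa)$. By (A), $s_i\le(1+\sigma)b_i$. If $y_i'\xi>0$, we may thus use (3) with $a=0$ and $\lambda=y_i'\xi/((1+\sigma)b_i)$. This gives
$$\frac{y_i'\xi}{(1+\sigma)b_i}\le h(\xi)\le\beta+\frac{h(\xi)^2}{4\beta}\qquad\text{for every }\beta>0,$$
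which also holds trivially if $y_i'\xi\le0$. Furthermore,
$$E\,h(\xi)^2\le\frac{\varepsilon-\kappa^2}{(1-\kappa)^2}\le\frac{\varepsilon}{1-\varepsilon},$$
because $\varepsilon(1-\kappa)^2-(1-\varepsilon)(\varepsilon-\kappa^2)=(\kappa-\varepsilon)^2$.

Use the quadratic $h^2/(4\beta)$ with $\beta=1/(2\sqrt{1-\varepsilon})$ in (4). We obtain $N(x)\le(1+\sigma)/\sqrt{1-\varepsilon}$. Since $s_i\ge0$, we conclude that $\check a_i'x+b_iN(x)\le\rho_Jb_i$. Finally, $x/\rho_J\in P^x$, as $P^x$ is convex and contains $0$.

(c) For every real $v$,
$$v\le\frac{\Delta-1/\Delta}{2}+\frac{(v+1/\Delta)^2}{2(\Delta+1/\Delta)}.$$
For $x\ne0$ and $v=y_1(x)'\xi/\|y_1(x)\|_2$, this gives a feasible pair in (4) of value $\Delta$. Hence (5) is an equality, so $N(x)=\Delta\|\Sigma^{1/2}x\|_2/w_1$. Taking duals proves the claim. $\square$

### 3.1. Comparison with the union bound

Let $R_i(x)$ be the worst-case probability that $x$ violates row $i$. Suppose a solution is certified by adding valid bounds for the single rows, such as those of [4, Theorem 3] for any norm. Then it must satisfy $\sum_iR_i(x)\le\varepsilon$.

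**Proposition 3.** *For every $m$ and $\varepsilon$, there is an instance with $\Sigma\succ0$ that satisfies* (A) *with $\sigma=0$, in which $Z(\varepsilon)>0$ and every $x\in P^x$ with $\sum_iR_i(x)\le\varepsilon$ has $c'x\le2Z(\varepsilon)/\sqrt{m-\varepsilon}$.*

**Proof.** Let $n=1$, $c=1$, $P^x=[0,1]$, $\check A=0$, $b=\mathbf 1$ and $\Sigma=\mathbf 1\mathbf 1'+I/m$. If $\bar a$ is the average of the $\tilde a_i$, then
$$E\max_i\tilde a_i^2\le2E\bar a^2+2E\sum_i(\tilde a_i-\bar a)^2=2\Big(1+\frac1{m^2}\Big)+\frac{2(m-1)}m\le4.$$
Markov's inequality gives $Z(\varepsilon)\ge\sqrt\varepsilon/2$. Each $\tilde a_i$ has variance at least $1$, so the sharpness of Cantelli's inequality gives $R_i(x)\ge x^2/(1+x^2)$. Thus $\sum_iR_i(x)\le\varepsilon$ forces $x^2\le\varepsilon/(m-\varepsilon)$. $\square$

## 4. Optimal probabilistic guarantees

Problem (6) treats the nominal and random parts of the constraints separately. In this section we treat them together, which gives the best possible ratio. We also allow comparison with solutions of a smaller risk $\varepsilon_0$.

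For $0<\varepsilon_0\le\varepsilon<1$ and $w>0$, define
$$\varphi=\frac1{2\varepsilon}\Big(\frac1{\sqrt{1-\varepsilon_0}}-1\Big),\qquad\rho=1+(1+\sigma)\varphi, \tag{7}$$
$$C_w(x)=C\Big(\Big(\frac{y_i(x)'\xi-s_i(x)}{w_i}\Big)_{i=1}^m\Big).$$
The function $C_w$ is convex. For $\varepsilon_0=\varepsilon$, the number $\rho$ is the ratio in the abstract.

The next inequality is the main step. For one constraint, $\varepsilon\varphi$ is the bound on the expected scaled violation that follows from Scarf's inequality [11]. We show that the same number bounds the expected *largest* scaled violation of any number of constraints.

**Proposition 4.** *If $R(x)\le\varepsilon_0$ and $s(x)\le w$, then $C_w(x)\le\varphi$.*

**Proof.** Take $Q$ and $\kappa$ from Proposition 1, and set
$$r=\sqrt{1-\varepsilon_0},\qquad a=\frac r{1+r},\qquad K=4(1-\kappa)\big(1-(1-a)\kappa\big)>0.$$
Let $D=\operatorname{diag}(a,1,\dots,1)$ and $\hat Q=DQD/K\succeq0$. The associated quadratic is $\hat q(\xi)=|(a,\xi)|_Q^2/K$.

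We first show that $\beta=0$ and $\hat Q$ are feasible in (4). Fix $i$ and $\xi$, and let $g=(y_i'\xi-s_i)/w_i$. If $g\le0$, then $\hat q(\xi)\ge g$ trivially. If $g>0$, then $0\le s_i\le w_i$ gives
$$y_i'\xi=s_i+gw_i>0,\qquad y_i'\xi\ge(1+g)s_i.$$
By (3) with $\lambda=1+g$,
$$|(a,\xi)|_Q\ge(1-\kappa)g+\big(1-(1-a)\kappa\big).$$
Both terms on the right are positive. Squaring and using $(u+v)^2\ge4uv$ yields $\hat q(\xi)\ge g$.

It remains to bound the trace. We have
$$K\operatorname{tr}\hat Q=\operatorname{tr}Q-(1-a^2)\kappa^2\le1-r^2-(1-a^2)\kappa^2.$$
Substituting $1-a=1/(1+r)$ and $1-a^2=(1+2r)/(1+r)^2$, and expanding in $\kappa$, gives the identity
$$\frac{1-r}{2r}K-\big[1-r^2-(1-a^2)\kappa^2\big]=\frac{2+r}{r}\Big(\frac{\kappa}{1+r}-(1-r)\Big)^2.$$
Therefore $\operatorname{tr}\hat Q\le(1-r)/(2r)=\varepsilon\varphi$. $\square$

For $b>0$, let $\hat X=\{x\in P^x\mid C_b(x)\le0\}$. Optimizing over $\hat X$ is the problem
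$$
\begin{aligned}
\max\quad&c'x\\
\text{s.t.}\quad&\varepsilon\beta+\operatorname{tr}Q\le0,\qquad Q\succeq0,\qquad x\in P^x,\\
&b_iQ\succeq\begin{pmatrix}\check a_i'x-(1+\beta)b_i&y_i(x)'/2\\ y_i(x)/2&0\end{pmatrix},\qquad i=1,\dots,m.
\end{aligned}\tag{8}
$$
This is the approximation of [16] with scaling factors $1/b_i$. It depends on neither $\sigma$ nor $\varepsilon_0$.

**Theorem 2.** *Let $\Sigma\succeq0$ and $0<\varepsilon_0\le\varepsilon<1$.*

(a) *Under* (A),
$$\rho^{-1}X(\varepsilon_0)\subseteq\hat X\subseteq X(\varepsilon). \tag{9}$$
*Thus every feasible solution of (8) satisfies all constraints with probability at least $1-\varepsilon$, and the optimal value of (8) is at least $Z(\varepsilon_0)/\rho$.*

(b) *Under* (A)*, let $x\in\hat X$ and $\eta>0$. There is an ellipsoid $\mathcal U=\{\xi\mid\|M(\xi-\xi_0)\|_2\le1\}$, with $M$ invertible, that has probability at least $1-\varepsilon$ under every admissible distribution and for which $x/(1+\eta)$ is robust feasible.*

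(c) *Without assuming* (A)*, let $w>0$ satisfy $s(x)\le w$ on $P^x$. The convex set $\{x\in P^x\mid C_w(x)\le\varphi\}$ contains $X(\varepsilon_0)$. Each of its points satisfies, for every admissible distribution,*
$$P(\tilde Ax\le b+\varphi w)\ge1-\varepsilon.$$

**Proof.** (a) The second inclusion follows from Proposition 2(b). For the first, let $x\in X(\varepsilon_0)$. By (A), Proposition 4 applies with $w=(1+\sigma)b$, so
$$C_b(x)=(1+\sigma)C_w(x)\le\rho-1.$$
The function $C_b(x)+1=C((\tilde a_i'x/b_i)_i)$ is positively homogeneous in $x$. Hence $C_b(x/\rho)\le0$. Also $x/\rho\in P^x$.

(b) Let $(\beta,Q)$ be feasible in (8) together with $x$. Then $\beta\le0$. Put $Q^+=Q+\eta\varepsilon I/(d+1)$, so that $Q^+\succ0$ and $\operatorname{tr}Q^+\le\varepsilon(\eta-\beta)$. The set $\mathcal U=\{\xi\mid q^+(\xi)\le\eta-\beta\}$ is an ellipsoid with $0$ in its interior. Markov's inequality gives $P(\xi\in\mathcal U)\ge1-\varepsilon$. On $\mathcal U$ we have
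$$(\tilde a_i'x-b_i)/b_i\le\beta+q(\xi)\le\eta,$$
so $x/(1+\eta)$ satisfies every constraint there.

(c) The inclusion is Proposition 4, and the guarantee is Proposition 2(b). $\square$

By part (b), the Euclidean counterpart of [4] comes arbitrarily close to the ratio $\rho$ once its centre and weighting matrix are read from an optimal solution of (8). Approximate solutions of (8) also suffice: a point of $P^x$ with $C_b(x)\le\eta$ enters $\hat X$ after division by $1+\eta$.

For small $\varepsilon_0$ we have $\rho\approx1+(1+\sigma)\varepsilon_0/(4\varepsilon)$. As an example, take a packing problem of any size with $\varepsilon=0.05$. The value of (8) is at least $79\%$ of $Z(0.05)$ and at least $97.5\%$ of $Z(0.005)$.

## 5. Limits of approximation

In this section we show that the constants (7) cannot be improved. We use the hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [10].

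A Label Cover instance consists of a bipartite graph with a nonempty edge set $\mathcal E$, and a map $\pi_e:\{1,\dots,L\}\to\{1,\dots,L\}$ for each edge $e=(u,v)$, where $u$ is the left endpoint. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$.

**Proposition 5** ([1,10]). *For every $\vartheta>0$, there is $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\vartheta$ of the edges.*

Our reduction draws on three known ideas. Bellare and Rogaway [2] use two-prover games to show that nonconvex continuous problems are hard to approximate. Dinur and Safra [6] encode labels by the biased long code. Averaging many dependent losses can raise value-at-risk to CVaR; see Wang, Bignozzi and Tsanakas [13].

**Theorem 3.** *Fix $0<\varepsilon_0\le\varepsilon<1$, $\sigma\ge0$ and $1<\rho_0<\rho$. Consider rational instances that satisfy* (A)*, with $P^x$ a polytope and $\Sigma$ possibly singular.*

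(a) *There is an instance in which no convex set $Y$ satisfies $\rho_0^{-1}X(\varepsilon_0)\subseteq Y\subseteq X(\varepsilon)$.*

(b) *Unless* P = NP*, no polynomial-time algorithm always finds $x\in X(\varepsilon)$ with $c'x\ge Z(\varepsilon_0)/\rho_0$.*

(c) *Let $\sigma=0$, $w=b$ and $0<\varphi_0<\varphi$. Unless* P = NP*, no polynomial-time algorithm always finds $x\in P^x$ such that $c'x\ge Z(\varepsilon_0)$ and $P(\tilde Ax\le b+\varphi_0w)\ge1-\varepsilon$ for all admissible distributions.*

**Proof.** Decreasing $\sigma$ slightly if necessary, we may assume that it is rational.

*Constants.* Let $r=\sqrt{1-\varepsilon_0}$. At $p=(1-r)/2$ and $\gamma=2/r$ we have $0<p<\varepsilon$ and
$$\gamma^2p(1-p)=\frac{\varepsilon_0}{1-\varepsilon_0},\qquad\frac p\varepsilon\big(\gamma(1-p)-1\big)=\varphi.$$
By continuity, we can choose rational $p$ and $\gamma$ near these values, a rational $\varepsilon_1\in(\varepsilon,1)$ near $\varepsilon$, and then a small $\delta>0$, so that the following hold with $\alpha=p/\varepsilon_1\in(0,1)$:
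$$\gamma^2p(1-p)\le\frac{\varepsilon_0}{1-\varepsilon_0},\qquad\gamma(1-p)>1,\qquad(1-\delta)\varepsilon_1>\varepsilon, \tag{10}$$
$$1+(1+\sigma)(\alpha-\delta)\big(\gamma(1-p)-1\big)>\rho_0. \tag{11}$$
Write $\alpha=k_0/k$ with positive integers $k_0<k$.

*The polytope.* Take a Label Cover instance. We index the uncertain rows by pairs $i=(e,f)$, where $e=(u,v)$ is an edge and $f$ is a map from $\{1,\dots,L\}$ to $\{1,\dots,k\}$. Thus $m=|\mathcal E|k^L$. The variables $x=(t,\mu,z,W)$ are nonnegative, the objective is $t$, and $P^x$ is defined by $t\le1$ and
$$
\begin{aligned}
&\textstyle\sum_l\mu_v(l)=t&&\text{for every vertex }v,\\
&\textstyle\sum_{l:\pi_e(l)=h}\mu_u(l)=\mu_v(h)&&\text{for every edge }e=(u,v)\text{ and label }h,\\
&\textstyle z_{(e,f)}=\sum_{l:f(l)\le k_0}\mu_u(l)&&\text{for every }e=(u,v)\text{ and }f,\\
&\textstyle W_{ii}=z_i,\quad\sum_{j=1}^mW_{ij}=\alpha m z_i&&\text{for every row }i.
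\end{aligned}
$$
This polytope contains $0$. On it, $0\le z_i\le t$ and $\sum_iz_i=\alpha mt$.

*The uncertain constraints.* Let $\chi\in\mathbb R^m$ have mean $0$ and the positive definite covariance matrix
$$\frac{\varepsilon_1}mI-\Big(\frac{\varepsilon_1}m\Big)^2\mathbf 1\mathbf 1'.$$
Row $i$ is
$$t-(1+\sigma)z_i+(1+\sigma)\gamma\sum_jW_{ij}\chi_j\le1. \tag{12}$$
The coefficient matrix is an injective affine function of $\chi$. This defines rational $\check A$ and $\Sigma$, and the admissible distributions correspond exactly to the distributions of $\chi$ with these moments. The nominal left-hand side of (12) is at least $-\sigma t$, so (A) holds. For fixed $L$, the construction takes polynomial time.

*Claim 1. A labeling that satisfies all edges gives a point of $X(\varepsilon_0)$ with $t=1$.*

Let $\mu_v$ be the unit vector of the label of $v$. Then $z\in\{0,1\}^m$, and $W=zz'$ completes a point of $P^x$. Rows with $z_i=0$ always hold. All other rows reduce to the single inequality $\gamma z'\chi\le1$. The variance of $z'\chi$ is $\alpha\varepsilon_1-(\alpha\varepsilon_1)^2=p(1-p)$. By (10) and Cantelli's inequality, $R(x)\le\varepsilon_0$.

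*Claim 2. Suppose that $x\in P^x$ has $t>0$ and*
$$\frac1{|\mathcal E|}\sum_{(u,v)\in\mathcal E}\max_l\frac{\mu_u(l)}t\le\delta^3. \tag{13}$$
*Then some admissible distribution has $P(\max_i\tilde a_i'x>\rho_0t)>\varepsilon$.*

For fixed $e=(u,v)$ and uniformly random $f$, the variable $z_{(e,f)}/t$ has mean $\alpha$ and variance
$$\alpha(1-\alpha)\sum_l\big(\mu_u(l)/t\big)^2\le\max_l\mu_u(l)/t.$$
By (13) and Chebyshev's inequality, at least $(1-\delta)m$ rows have $z_i\ge(\alpha-\delta)t$.

Let a random index $H$ take each value $1,\dots,m$ with probability $\varepsilon_1/m$, and the value $0$ otherwise. The vector with entries $\chi_j=\mathbf 1_{\{H=j\}}-\varepsilon_1/m$ has the prescribed moments. When $H=i$,
$$\sum_jW_{ij}\chi_j=z_i-\frac{\varepsilon_1}m\,\alpha mz_i=(1-p)z_i.$$
The left-hand side of row $i$ is then $t+(1+\sigma)(\gamma(1-p)-1)z_i$. By (11), it exceeds $\rho_0t$ whenever $z_i\ge(\alpha-\delta)t$. The index $H$ selects such a row with probability at least $(1-\delta)\varepsilon_1>\varepsilon$. This proves Claim 2.

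(a) Take a single edge, with $\pi_e$ the identity and $L\ge\delta^{-3}$. By Claim 1, its $L$ satisfying labelings give $L$ points of $X(\varepsilon_0)$. Let $\bar x$ be their average. If $Y$ were as stated, convexity would give $\bar x/\rho_0\in Y\subseteq X(\varepsilon)$. But this point has $t=1/\rho_0$ and satisfies (13), which contradicts Claim 2.

(b) Apply Proposition 5 with $\vartheta=\delta^3$. If all edges can be satisfied, then $Z(\varepsilon_0)=1$ by Claim 1.

Suppose instead that every labeling satisfies at most a fraction $\delta^3$ of the edges. Let $x\in P^x$ have $t>0$. Give each left vertex $u$ a label $l_u$ that maximizes $\mu_u$. Give each right vertex $v$ a random label with distribution $\mu_v/t$. An edge $e=(u,v)$ is satisfied with probability
$$\mu_v(\pi_e(l_u))/t\ge\mu_u(l_u)/t.$$
Averaging over the edges proves (13). By Claim 2, every point of $X(\varepsilon)$ has $t<1/\rho_0$.

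Testing whether the algorithm's output has $t\ge1/\rho_0$ therefore distinguishes the two cases.

(c) Use the reduction in (b) with $\sigma=0$ and $\rho_0=1+\varphi_0$. In the first case the output must have $t=1$. In the second case, Claim 2 shows that no point with $t=1$ has the required guarantee. $\square$

For $\sigma=0$, we can replace each $t-z_i$ in (12) by a new nonnegative variable constrained to equal it. The lower bounds therefore hold even when $\check A$, $c$ and all points of $P^x$ are nonnegative. For these problems, with $\varepsilon_0=\varepsilon$, the optimal ratio tends to $5/4$ as $\varepsilon\to0$.
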